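\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\op}{\bar p}
\newcommand{\ov}{\bar v}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\kk}{\kappa}
\newcommand{\lm}{\lambda}
\newcommand{\vt}{\vartheta}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\newcommand{\eop}{\hfill$\triangle$\par\medskip}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF THE SECOND-ORDER CHARACTERIZATION\\
OF H\"OLDERIAN FULL STABILITY\\ FOR PARAMETRIC VARIATIONAL SYSTEMS}
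\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} Mordukhovich and Nghia characterized H\"olderian full stability of parametric variational systems in Hilbert spaces by a positive-definiteness condition on regular coderivatives. We give a short direct proof of their theorem, with the same assumptions and the same relations between the moduli. It rests on an extension of the prox-regularity inequality to two different values of the parameter. This extension yields a resolvent that is H\"older continuous in the parameter. The coderivative condition then says that the reflected resolvent is nonexpansive, and one contraction produces the solution map. No result on stability of minimizers or on maximal monotonicity is used. The only theorems quoted without proof are Stegall's variational principle and Banach's contraction principle.\\[1ex]
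{\em 2020 Mathematics Subject Classification}. Primary 49J53; Secondary 49J52, 47H05, 90C31.\\[1ex]
{\em Key words and phrases}. Parametric variational systems, full stability, prox-regularity, local monotonicity, resolvents, Minty parametrization, coderivatives.\par}

\section{Introduction}

This paper deals with quantitative stability of {\em parametric variational systems} (PVS)
\begin{equation}\label{pvs}
v\in f(x,p)+\partial_x g(x,p).
\end{equation}
Here the unknown $x$ and the parameter $v$ lie in a real Hilbert space $X$, while the parameter $p$ ranges over a metric space $(P,d)$. The mapping $f\colon X\times P\to X$ is smooth in $x$, the function $g\colon X\times P\to\oR:=(-\infty,\infty]$ is lower semicontinuous (l.s.c.), and $\partial_x$ is the limiting subdifferential in $x$. The model covers variational inequalities over fixed or moving sets as well as stationarity conditions in optimization. Its {\em solution map} is
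\[
S(v,p):=\{x\in X\mid v\in f(x,p)+\partial_x g(x,p)\}.
\]

Full stability was first defined for local minimizers, by Levy, Poliquin and Rockafellar \cite{LPR} in the Lipschitzian form and by Mordukhovich and Nghia \cite{MN14} in the H\"olderian form. The latter authors extended both notions to \eqref{pvs} in \cite{MN}. Their main result \cite[Theorem~4.2]{MN}, restated as Theorem~\ref{main} below, characterizes H\"olderian full stability at a point $(\ox,\op)$ in terms of $A:=\nabla_xf(\ox,\op)$ and the regular coderivatives of $\partial_xg(\cdot,p)$.

The proof of sufficiency in \cite{MN} has three stages. First, $f$ is replaced by an affine mapping with derivative $\frac12(A+A^*)$, and the resulting optimization problem is handled by two characterizations of fully stable minimizers from \cite{MN14}. Second, the skew part of $A$ is restored in finitely many small steps, each a fixed point argument that doubles the H\"older constant. Third, a further fixed point argument returns to the nonlinear $f$. Necessity is derived from a coderivative criterion for local strong maximal monotonicity.

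The closest later work is by Mordukhovich, Nghia and Pham \cite{MNP}. They deduce a three-parameter version of the theorem from the original one. They also use parametric proximal mappings to obtain sufficient conditions for full stability, in which the strong monotonicity modulus of $f$ is compared with the threshold of prox-regularity of $g$. Their coderivative description of that threshold relies again on \cite{MN14}. Khanh, Khoa, Mordukhovich and Phat \cite[Section~6]{KKMP} used resolvents to extend the monotonicity criterion of \cite{MN} and to simplify its proof, and Garrido \cite{G} found a counterpart for graphical derivatives. These two criteria concern a single operator, so they do not address solvability or H\"older estimates when $p$ varies.

Our goal is to prove the whole theorem directly, including the part that \cite{MN} imports from \cite{MN14}. Two observations make this short.

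The first is that the assumptions on $g$ merge into {\em one inequality}, namely prox-regularity with different parameters $p$ and $q$ on its two sides, at the price of an error $Cd(p,q)$. Existence, uniqueness and H\"older continuity of a local resolvent all come from it, on neighborhoods independent of $p$ and before any second-order condition is imposed.

The second is that, if $\kk_0$ is the constant in the coderivative condition, the system should be split as
\[
f+\partial_xg=(f-H)+(\partial_xg+H)\quad\mbox{with}\quad H:=\tfrac12(A+A^*)-\kk_0I.
\]
The first summand is locally strongly monotone with modulus close to $\kk_0$, whatever the skew part of $A$ is. The coderivative condition turns out to mean exactly that the second summand is locally monotone. Both implications follow from this equivalence, and a single contraction treats the skew part and the nonlinearity together. Neither second-order growth conditions, nor maximal monotone extensions, nor the propagation and linearization lemmas of \cite{MN} are needed.

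Section~2 fixes the generalized derivatives and recalls two classical facts. Section~3 relates monotonicity to coderivatives for operators that have a Lipschitz continuous resolvent. In Section~4 we state the theorem, construct the resolvent, and complete the proof.

We write $\B$ for the closed unit ball of $X$ and $\B_\eta(\cdot)$ for the closed ball of radius $\eta$ about a point. Balls in product spaces are products of balls. The identity of $X$ is $I$, and $g_p:=g(\cdot,p)$.

\section{Generalized Derivatives and Two Classical Facts}

Let $\ph\colon X\to\oR$ be finite at $x$. The {\em regular subdifferential} $\widehat\partial\ph(x)$ consists of all $a\in X$ with
\[
\ph(x')\ge\ph(x)+\la a,x'-x\ra+o(\|x'-x\|)\quad\mbox{as }x'\to x.
\]
The {\em limiting subdifferential} $\partial\ph(x)$ consists of the weak limits of sequences $a_k\in\widehat\partial\ph(x_k)$ with $x_k\to x$ and $\ph(x_k)\to\ph(x)$. Both sets are empty if $\ph(x)=\infty$. Two rules are immediate from the definitions. If $\psi$ is of class ${\cal C}^1$ near $x$, then $\partial(\ph+\psi)(x)=\partial\ph(x)+\nabla\psi(x)$. If moreover $\ph+\psi$ has a finite local minimum at $x$, then $-\nabla\psi(x)\in\widehat\partial\ph(x)\subset\partial\ph(x)$ (Fermat's rule).

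The {\em regular coderivative} of $T\colon X\tto X$ at $(u,v)\in\gph T$ is defined by declaring that $z\in\widehat D^*T(u,v)(w)$ if
\begin{equation}\label{cod}
\la z,u'-u\ra-\la w,v'-v\ra\le o\big(\|u'-u\|+\|v'-v\|\big)\quad\mbox{as }(u',v')\to(u,v)\mbox{ in }\gph T.
\end{equation}
For a bounded self-adjoint operator $H$, a number $\lm>0$, and $\widetilde T:=\lm(T+H)$ we have
\begin{equation}\label{shift}
z\in\widehat D^*T(u,v)(w)\iff\lm(z+Hw)\in\widehat D^*\widetilde T\big(u,\lm(v+Hu)\big)(w).
\end{equation}
Indeed, the linear isomorphism $(u,v)\mapsto(u,\lm(v+Hu))$ takes $\gph T$ onto $\gph\widetilde T$, and the substitutions in \eqref{shift} multiply the left-hand side of \eqref{cod} by $\lm$.

The following principle from \cite{St} takes the place of compactness; see also \cite[Chapter~1, Section~4]{CLSW}.

\begin{Theorem}{\bf(Stegall's variational principle).}\label{steg}
Let $D$ be a closed ball in $X$, and let $\ph\colon D\to\oR$ be l.s.c., bounded below, and finite somewhere. Then the set of $y\in X$ for which $\ph-\la y,\cdot\ra$ attains its minimum on $D$ is dense in $X$.
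\end{Theorem}

The next fact is also well known \cite[Chapter~1, Section~7]{CLSW}. We include a proof for completeness.

\begin{Lemma}{\bf(Lipschitz constants via subgradients).}\label{lip}
Let $\ph\colon Y\to\R$ be Lipschitz continuous on an open convex set $Y\subset X$, and let $K\ge0$. Then $\ph$ is $K$-Lipschitz if and only if $\|a\|\le K$ for all $a\in\widehat\partial\ph(y)$ and $y\in Y$.
\end{Lemma}
{\bf Proof.} Necessity follows by testing the definition of $a\in\widehat\partial\ph(y)$ at $y+ta$ as $t\downarrow0$. For sufficiency, let $M$ be some Lipschitz constant of $\ph$, take $y_1,y_2\in Y$, and choose $\rho>0$ with $[y_1,y_2]+\rho\B\subset Y$. Fix $c>M/\rho$, $y\in[y_1,y_2]$, and $\ve>0$. By Theorem~\ref{steg} there is $e\in X$ with $\|e\|<\ve$ such that
\[
x\mapsto\ph(x)+(K+\ve)\|x-y\|+c\|x-y\|^2-\la e,x\ra
\]
has a minimizer $u$ on $\B_\rho(y)$. Comparing the values at $u$ and $y$ gives $c\|u-y\|^2\le M\|u-y\|$, so $u$ is interior to the ball. If $u\ne y$, Fermat's rule gives an element of $\widehat\partial\ph(u)$ of norm greater than $K$. Hence $u=y$, and letting $\ve\downarrow0$ we obtain
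\[
\ph(y)-\ph(x)\le K\|x-y\|+c\|x-y\|^2\quad\mbox{for all }x\in\B_\rho(y).
\]
Sum this over a partition of $[y_1,y_2]$ into $n$ equal parts and let $n\to\infty$. The result is $\ph(y_1)-\ph(y_2)\le K\|y_1-y_2\|$.\eop

\section{Characterizations of Monotonicity via Local Resolvents}

Following Minty \cite{Mi}, we describe a point $(u,v)$ of a graph by the coordinates $u+v$ and $u-v$.

\begin{Definition}{\bf(local resolvents).}\label{def-res}
Let $T\colon X\tto X$, let $O\subset X\times X$ be open and convex, and put $Y:=\{u+v\mid(u,v)\in O\}$. We call $J\colon Y\to X$ the {\sc resolvent of $T$ relative to $O$} if
\[
\gph T\cap O=\big\{\big(J(y),y-J(y)\big)\;\big|\;y\in Y\big\}.
\]
\end{Definition}

The set $Y$ is open and convex. The resolvent exists precisely when each $y\in Y$ equals $u+v$ for exactly one pair $(u,v)\in\gph T\cap O$, and in this case
\begin{equation}\label{fix}
v\in T(u)\iff u=J(u+v)\qquad\mbox{for all }(u,v)\in O.
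\end{equation}

The equivalence of (i) and (ii) below goes back to Minty. The link with (iii) is a variant of \cite[Theorem~3.4]{MN} and \cite[Theorem~6.3]{KKMP}, and the idea of scalarizing a reflected mapping comes from the proof of the former result. Since the resolvent is given here in advance, two identities suffice. The set $O$ is never shrunk, which will give uniformity in the parameter.

\begin{Theorem}{\bf(coderivative characterization of monotonicity).}\label{mono}
Suppose that $T$ has a Lipschitz continuous resolvent $J\colon Y\to X$ relative to $O$. Then these properties are equivalent:

{\bf(i)} $T$ is monotone in $O$, i.e., $\la v'-v,u'-u\ra\ge0$ for all $(u,v),(u',v')\in\gph T\cap O$.

{\bf(ii)} The mapping $R:=2J-I$ is nonexpansive on $Y$.

{\bf(iii)} $\la z,w\ra\ge0$ for all $(u,v)\in\gph T\cap O$, $w\in X$, and $z\in\widehat D^*T(u,v)(w)$.

\noindent When they hold, $J=\frac12(I+R)$ is nonexpansive as well.
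\end{Theorem}
{\bf Proof.} A pair $(u,v)\in\gph T\cap O$ corresponds to $y=u+v\in Y$, and $R(y)=u-v$. For two such pairs we have
\[
\|y'-y\|^2-\|R(y')-R(y)\|^2=4\la v'-v,u'-u\ra,
\]
which proves (i)$\iff$(ii). Next consider the bijection $(z,w)\mapsto(a,b):=(z-w,-z-w)$ of $X\times X$. It satisfies $\|b\|^2-\|a\|^2=4\la z,w\ra$ and
\[
\la a,y'-y\ra-\la b,R(y')-R(y)\ra=2\big(\la z,u'-u\ra-\la w,v'-v\ra\big).
\]
As $J$ is Lipschitz continuous, each of $\|y'-y\|$ and $\|u'-u\|+\|v'-v\|$ is at most a constant multiple of the other. Since $O$ is open, \eqref{cod} is therefore equivalent to $a\in\widehat\partial\la b,R\ra(y)$. Thus (iii) says that, for every $b\in X$, all regular subgradients of $\la b,R\ra$ on $Y$ have norm at most $\|b\|$. By Lemma~\ref{lip} this means that $\la b,R\ra$ is $\|b\|$-Lipschitz for every $b$, which is (ii).\eop

\section{Characterization of H\"olderian Full Stability}

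Fix $\ox\in S(\ov,\op)$ and put $\hat v:=\ov-f(\ox,\op)\in\partial_xg(\ox,\op)$. The definition and the assumptions that follow are those of \cite[Section~4]{MN}.

\begin{Definition}{\bf(H\"olderian full stability).}\label{def-fs}
The solution $\ox$ of \eqref{pvs} for $(\ov,\op)$ is {\sc H\"olderian fully stable} with moduli $\kk,\ell>0$ if there is a neighborhood $V\times Q\times U$ of $(\ov,\op,\ox)$ such that $S(v,p)\cap U$ is a singleton $\{\vt(v,p)\}$ for each $(v,p)\in V\times Q$, and
\begin{equation}\label{fs}
\big\|v_1-v_2-2\kk[\vt(v_1,p_1)-\vt(v_2,p_2)]\big\|\le\|v_1-v_2\|+\ell\,d(p_1,p_2)^{1/2}
\end{equation}
for all $(v_1,p_1),(v_2,p_2)\in V\times Q$.
\end{Definition}

We suppose that $g$ is l.s.c.\ around $(\ox,\op)$ and make three {\em standing assumptions}.\medskip

{\bf(A1)} Near $(\ox,\op)$, the mapping $f$ is differentiable in $x$ and is Lipschitz continuous in $p$ with a constant $L>0$ independent of $x$. The derivative $\nabla_xf$ is continuous at $(\ox,\op)$.

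{\bf(A2)} $g$ is {\em parametrically continuously prox-regular} at $(\ox,\op)$ for $\hat v$. That is, $g(u,p)\to g(\ox,\op)$ as $(u,p,v)\to(\ox,\op,\hat v)$ in $\gph\partial_xg$, and there is $r>0$ such that
\begin{equation}\label{prox}
g(x,p)\ge g(u,p)+\la v,x-u\ra-\tfrac r2\|x-u\|^2
\end{equation}
for all $x$ near $\ox$ and all $(u,p,v)\in\gph\partial_xg$ near $(\ox,\op,\hat v)$.

{\bf(A3)} The mapping $p\mapsto\epi g_p$ is {\em Lipschitz-like} around $(\op,(\ox,g(\ox,\op)))$. That is, there is $c>0$ such that, for all $p,q$ near $\op$, every point of $\epi g_q$ in a fixed neighborhood of $(\ox,g(\ox,\op))$ lies within distance $c\,d(p,q)$ of some point of $\epi g_p$.\medskip

Here is the main theorem of \cite{MN}. The ball in (ii) is centered at $(\ox,\op,\hat v)$, as in the proof given there and in \cite[Theorem~4.3]{MNP}; the statement in the preprint has $\ov$ in place of $\hat v$ by a misprint.

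\begin{Theorem}{\bf(Mordukhovich--Nghia characterization of full stability).}\label{main}
Under {\rm(A1)--(A3)}, put $A:=\nabla_xf(\ox,\op)$ and consider, for $\kk,\kk_0>0$, the statements:

{\bf(i)} $\ox$ is H\"olderian fully stable with moduli $\kk$ and $\ell$ for some $\ell>0$.

{\bf(ii)} There is $\eta>0$ such that, for every $(u,p,v)\in\gph\partial_xg\cap\B_\eta(\ox,\op,\hat v)$,
\[
\la Aw,w\ra+\la z,w\ra\ge\kk_0\|w\|^2\quad\mbox{for all }w\in X,\ z\in(\widehat D^*\partial g_p)(u,v)(w).
\]
Then {\bf(i)} implies {\bf(ii)} whenever $\kk_0<\kk$, and {\bf(ii)} implies {\bf(i)} whenever $\kk<\kk_0$. Moreover, the localization $\vt$ in {\bf(i)} satisfies on $V\times Q$ the estimate
\begin{equation}\label{holder}
\|\vt(v_1,p_1)-\vt(v_2,p_2)\|\le\frac1\kk\|v_1-v_2\|+\frac\ell{2\kk}\,d(p_1,p_2)^{1/2}.
\end{equation}
\end{Theorem}

Replace $f$ by $f(\ox+x,p)-f(\ox,\op)$ and $g$ by $g(\ox+x,p)-g(\ox,\op)-\la\hat v,x\ra$. This translates the graphs of $S$ and $\partial_xg$, and it transforms all the epigraphs by one affine homeomorphism. The assumptions and both statements are thus preserved, and from now on we suppose that
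\[
\ox=\ov=\hat v=0,\qquad f(0,\op)=0,\qquad g(0,\op)=0.
\]

We prepare the proof with two lemmas, which involve only $g$. The first one combines (A2) and (A3) into the inequality announced in Section~1.

\begin{Lemma}{\bf(prox-regularity across parameters).}\label{cross}
There is $C>0$ such that
\begin{equation}\label{cross1}
g(x,q)\ge g(u,p)+\la v,x-u\ra-\tfrac r2\|x-u\|^2-C\,d(p,q)
\end{equation}
for all $(x,q)$ near $(0,\op)$ and all $(u,p,v)\in\gph\partial_xg$ near $(0,\op,0)$.
\end{Lemma}
{\bf Proof.} Choose $\alpha>0$ so that \eqref{prox} holds when $x,u,v\in\alpha\B$, $p\in\B_\alpha(\op)$, $v\in\partial g_p(u)$, and so that (A3) applies to $p,q\in\B_\alpha(\op)$ and to points of $\alpha\B\times[-\alpha,\alpha]$. Denote the right-hand side of \eqref{prox} by $m(x)$. The function $m$ is Lipschitz continuous on $\alpha\B$ with constant $\alpha(1+2r)$. For $(x,q)$ and $(u,p,v)\in\gph\partial_xg$ close enough to the reference points we have
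\[
m(x)\le\alpha,\qquad g(x,q)\ge-\alpha,\qquad\|x\|+c\,d(p,q)\le\alpha,
\]
the first by the continuity requirement in (A2) and the second by lower semicontinuity. If $g(x,q)>\alpha$, then \eqref{cross1} is clear. Otherwise (A3), applied to $(x,g(x,q))$, gives $x'$ with $\|x'-x\|\le c\,d(p,q)$ and $g(x',p)\le g(x,q)+c\,d(p,q)$. Then $x'\in\alpha\B$ and
\[
g(x,q)+c\,d(p,q)\ge g(x',p)\ge m(x')\ge m(x)-\alpha(1+2r)c\,d(p,q).
\]
This is \eqref{cross1} with $C:=c(1+\alpha+2r\alpha)$.\eop

The second lemma constructs the resolvent. Without a parameter, results of this kind are due to Poliquin and Rockafellar \cite{PR}; see \cite{BBEM,BT} for Hilbert spaces. Parametric proximal mappings are studied in \cite{HP,MNP}, and square-root estimates for perturbed minimizers and projections appear already in \cite{AW,Y}. With \eqref{cross1} at hand we need none of these results.

\begin{Lemma}{\bf(H\"older continuous resolvents).}\label{res}
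Let $H$ be a bounded self-adjoint operator on $X$, let $\lm>0$ satisfy $\lm(r+\|H\|)\le\frac12$, and put $T_p:=\lm(\partial g_p+H)$. Then every neighborhood of $((0,0),\op)$ contains a neighborhood $O\times Q$, with $O$ open and convex, such that each $T_p$, $p\in Q$, has a resolvent $J_p\colon Y\to X$ relative to $O$, and
\begin{equation}\label{res1}
\|J_p(y)-J_q(y')\|\le2\|y-y'\|+2\sqrt{\lm C\,d(p,q)}\quad\mbox{for all }y,y'\in Y,\ p,q\in Q.
\end{equation}
\end{Lemma}
{\bf Proof.} We have $T_p=\partial h_p$ for $h_p(x):=\lm\big(g(x,p)+\frac12\la Hx,x\ra\big)$. Given $s\in T_p(u)$, write \eqref{cross1} with $v=s/\lm-Hu$, add the Taylor expansion of $\frac12\la Hx,x\ra$ at $u$, and multiply by $\lm$. For small $\delta>0$ this gives
\begin{equation}\label{cross2}
h_q(x)\ge h_p(u)+\la s,x-u\ra-\tfrac14\|x-u\|^2-\lm C\,d(p,q)
\end{equation}
whenever $x,u,s\in2\delta\B$, $p,q\in\B_\delta(\op)$, and $s\in T_p(u)$. Take $\delta$ so small that, in addition, $g$ is l.s.c.\ on $\B_\delta(0,\op)$ and $2\delta\B\times2\delta\B\times\B_\delta(\op)$ lies in the given neighborhood. With $\gamma\in(0,\delta)$ to be chosen below, set
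\[
O:=\{(u,s)\mid\|u\|<\delta,\ \|u+s\|<\gamma\},\qquad Q:=\B_\gamma(\op),
\]
so that $Y=\{y\mid\|y\|<\gamma\}$ and $O\subset\delta\B\times2\delta\B$.

Let $p,q\in Q$, $(u,s)\in\gph T_p\cap O$, and $(u',s')\in\gph T_q\cap O$, and put $y:=u+s$, $y':=u'+s'$. Adding \eqref{cross2} with $x=u'$ to the same inequality with the two triples interchanged, we get $\la s-s',u-u'\ra\ge-\frac12\|u-u'\|^2-2\lm C\,d(p,q)$. Hence
\[
\tfrac12\|u-u'\|^2\le\|y-y'\|\,\|u-u'\|+2\lm C\,d(p,q),
\]
and solving this quadratic inequality yields
\begin{equation}\label{res2}
\|u-u'\|\le2\|y-y'\|+2\sqrt{\lm C\,d(p,q)}.
\end{equation}
This gives uniqueness and \eqref{res1}. It remains to find, for each $y\in Y$ and $p\in Q$, a point $u$ with $(u,y-u)\in\gph T_p\cap O$.

Consider $\ph_y(x):=h_p(x)+\frac12\|x\|^2-\la y,x\ra$ on $\delta\B$. Inequality \eqref{cross2}, written for the subgradient $0\in T_{\op}(0)$, shows that
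\[
\ph_y(x)\ge\tfrac14\|x\|^2-(\delta+\lm C)\gamma\quad\mbox{for all }x\in\delta\B.
\]
On the other hand, for small $\gamma$ assumption (A3) applied to $(0,0)\in\epi g_{\op}$ gives $x_p$ with $\|x_p\|\le c\gamma<\delta$ and $g(x_p,p)\le c\gamma$. Thus we can fix $\gamma$, independently of $y$ and $p$, so small that
\[
\ph_y(x_p)\le\lm c\gamma+(c^2+c)\gamma^2<\tfrac14\delta^2-(\delta+\lm C)\gamma.
\]
Then any minimizer $u$ of $\ph_y$ on $\delta\B$ has $\|u\|<\delta$, and so $(u,y-u)\in\gph T_p\cap O$ by Fermat's rule.

To see that a minimizer exists, use Theorem~\ref{steg} to find $y_k\to y$ in $Y$ such that $\ph_{y_k}$ has a minimizer $u_k$ on $\delta\B$. By the previous paragraph and \eqref{res2} we have $\|u_k-u_j\|\le2\|y_k-y_j\|$. Hence $u_k$ converges to some $u\in\delta\B$, and lower semicontinuity gives
\[
\ph_y(u)\le\liminf_{k\to\infty}\ph_{y_k}(u_k)\le\lim_{k\to\infty}\ph_{y_k}(x)=\ph_y(x)\quad\mbox{for all }x\in\delta\B.
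\]
So $u$ is the required point.\eop

We can now prove the theorem. The contraction in its last step is the classical one of Lions and Stampacchia \cite{LS}, with a resolvent in place of a projection; for parametric uses of this approach see \cite{D,Y,MNP}.\medskip

\noindent{\bf Proof of Theorem~\ref{main}.} Estimate \eqref{holder} follows from \eqref{fs} by the triangle inequality. For the two implications, fix positive numbers $\kk\ne\kk_0$ and define
\[
H:=\tfrac12(A+A^*)-\kk_0I,\qquad M:=\|A-H\|+\kk_0+\kk,\qquad
\lm:=\min\Big\{\frac1{2(r+\|H\|)},\frac\kk{M^2}\Big\}.
\]
With $F_p(x):=f(x,p)-Hx$ and $T_p:=\lm(\partial g_p+H)$, system \eqref{pvs} becomes
\begin{equation}\label{split}
x\in S(v,p)\iff\lm\big(v-F_p(x)\big)\in T_p(x).
\end{equation}
By (A1) and the mean value theorem, $f(\cdot,p)-A$ is $|\kk-\kk_0|$-Lipschitz on a fixed ball about $0$ for all $p$ near $\op$, and $F_p(x)\to0$ as $(x,p)\to(0,\op)$. Since $\la(A-H)x,x\ra=\kk_0\|x\|^2$, for such $p$ the mapping $F_p$ is $M$-Lipschitz on that ball and satisfies there
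\begin{equation}\label{F}
\Big|\la F_p(x_1)-F_p(x_2),x_1-x_2\ra-\kk_0\|x_1-x_2\|^2\Big|\le|\kk-\kk_0|\,\|x_1-x_2\|^2.
\end{equation}
If $s_i=\lm(v_i-F_p(x_i))$ for $i=1,2$, then
\begin{equation}\label{sum}
\la v_1-v_2,x_1-x_2\ra=\la F_p(x_1)-F_p(x_2),x_1-x_2\ra+\lm^{-1}\la s_1-s_2,x_1-x_2\ra.
\end{equation}
Also, squaring shows that \eqref{fs} with $p_1=p_2=p$ and $x_i=\vt(v_i,p)$ is equivalent to
\begin{equation}\label{sm}
\la v_1-v_2,x_1-x_2\ra\ge\kk\|x_1-x_2\|^2.
\end{equation}
We compare both statements of the theorem with the following property.\medskip

{\bf(M)} {\em There is a neighborhood of $(0,0)$ in which $T_p$ is monotone for all $p$ near $\op$.}\medskip

{\bf Claim 1.} {\em Statement {\bf(ii)} is equivalent to {\bf(M)}.}\smallskip

We have $\la z+Hw,w\ra=\la Aw,w\ra+\la z,w\ra-\kk_0\|w\|^2$. Hence, by \eqref{shift}, statement (ii) says that $\la z',w\ra\ge0$ whenever $z'\in\widehat D^*T_p(u,s)(w)$, $s\in T_p(u)$, and $((u,s),p)$ lies in some neighborhood of $((0,0),\op)$. Both this property and (M) pass to smaller neighborhoods. On each of the arbitrarily small neighborhoods $O\times Q$ from Lemma~\ref{res} they are equivalent by Theorem~\ref{mono}.\medskip

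{\bf Claim 2.} {\em If $\kk_0<\kk$, then {\bf(i)} implies {\bf(M)}.}\smallskip

Let $p$ be near $\op$, and let $(x_i,s_i)\in\gph T_p$, $i=1,2$, be near $(0,0)$. Then $v_i:=F_p(x_i)+s_i/\lm$ is near $0$, so $x_i=\vt(v_i,p)$ by \eqref{split} and (i). The left-hand side of \eqref{sum} is at least $\kk\|x_1-x_2\|^2$ by \eqref{sm}, while the first term on the right is at most $\kk\|x_1-x_2\|^2$ by \eqref{F}. Thus $\la s_1-s_2,x_1-x_2\ra\ge0$.\medskip

{\bf Claim 3.} {\em If $\kk<\kk_0$, then {\bf(M)} implies {\bf(i)}.}\smallskip

Take $O\times Q$ from Lemma~\ref{res} so small that $T_p$ is monotone in $O$ for all $p\in Q$. Each $J_p$ is then nonexpansive by Theorem~\ref{mono}. Choose $\rho>0$ and an open neighborhood $V\times Q_1$ of $(0,\op)$, with $Q_1\subset Q$ of diameter at most $1$, such that the above estimates for $F_p$ and the Lipschitz condition in (A1) hold on $\rho\B\times Q_1$, and
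\begin{equation}\label{inO}
\big(x,\lm(v-F_p(x))\big)\in O\quad\mbox{for all }x\in\rho\B,\ (v,p)\in V\times Q_1.
\end{equation}
By \eqref{split} and \eqref{fix}, the points of $S(v,p)\cap\rho\B$ are exactly the fixed points of
\[
\Phi_{v,p}(x):=J_p\big(x+\lm(v-F_p(x))\big),\qquad x\in\rho\B.
\]
Now \eqref{F} shows that $F_p$ is strongly monotone with modulus $\kk$. As $\lm M^2\le\kk$, we obtain
\[
\|\Phi_{v,p}(x_1)-\Phi_{v,p}(x_2)\|^2\le(1-2\lm\kk+\lm^2M^2)\|x_1-x_2\|^2\le\theta^2\|x_1-x_2\|^2
\]
with $\theta:=1-\lm\kk/2\in(0,1)$. Since $J_{\op}(0)=0$, estimate \eqref{res1} allows us to shrink $V\times Q_1$ so that $\|\Phi_{v,p}(0)\|<(1-\theta)\rho$ on it. Then $\Phi_{v,p}$ maps $\rho\B$ into its interior $U$. By the contraction principle, $S(v,p)\cap U$ is a singleton $\{\vt(v,p)\}$ for every $(v,p)\in V\times Q_1$.

For $x_i=\vt(v_i,p)$, the last term in \eqref{sum} is nonnegative by \eqref{inO} and the monotonicity of $T_p$ in $O$. So \eqref{F} yields \eqref{sm}, that is, \eqref{fs} for equal parameters. For $x_i=\vt(v,p_i)$, we use \eqref{res1} and (A1) to get
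\[
(1-\theta)\|x_1-x_2\|\le\|\Phi_{v,p_1}(x_2)-\Phi_{v,p_2}(x_2)\|\le2\lm L\,d(p_1,p_2)+2\sqrt{\lm C\,d(p_1,p_2)}.
\]
Because $d(p_1,p_2)\le1$, it follows that
\[
2\kk\|\vt(v,p_1)-\vt(v,p_2)\|\le\ell\,d(p_1,p_2)^{1/2}\quad\mbox{with}\quad\ell:=8\big(L+\sqrt{C/\lm}\big).
\]
Inserting $\vt(v_2,p_1)$ and applying the triangle inequality gives \eqref{fs} in general. This proves Claim~3, and the three claims together prove the theorem.\eop

\end{document}
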